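# A computational threshold for hierarchical selection of variables in sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a regression function made of $s$ products of Fourier basis functions, with independent Gaussian coefficients, in which every interaction is the product of two other terms of the model. We ask how much multicollinearity a search for such a model can tolerate. Let there be at most $s^{\varepsilon/2}$ variables. If the correlations between products are below $s^{-1/2-\varepsilon}$, the hierarchical search of Bickel, Ritov and Tsybakov predicts consistently in polynomial time. If they may reach $s^{-1/2+\varepsilon}$, then, under the learning with errors assumption, no polynomial time procedure is asymptotically better in the worst case than the constant zero.

## 1 Introduction

Let $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, be independent copies of $(Y,\mathbf X)$, where $\mathbf X=(X_1,\dots,X_d)$. We wish to predict $f(\mathbf X)=E(Y|\mathbf X)$ at a new point, using an expansion of $f$ in products of univariate functions. We work with the Fourier basis. Thus each $X_j$ is a complex number of modulus one, the products are $\mathbf X^A=\prod_{j\in A}X_j$, and
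$$Y=f(\mathbf X)+\xi,\qquad f(\mathbf X)=\sum_{A\in\mathcal H}\beta_A\mathbf X^A,\qquad |\mathcal H|\le s.\tag{1}$$
The noise $\xi$ is independent of $\mathbf X$ and has the standard complex normal law $\mathcal{CN}(0,1)$. Real responses are treated in Section 4.

There are too many products to give them all to the LASSO. Bickel, Ritov and Tsybakov (2008) therefore assume that the unknown family $\mathcal H$ is *hierarchical*: each member is a singleton or the disjoint union of two other members. Given a rule $\mathcal{MS}_K$ that retains $K$ candidates, they search as follows.

(i) The first family of candidates, $\mathcal F_0$, consists of the singletons.

(ii) $\mathcal F_m$ is obtained from $\mathcal F_{m-1}$ by adding all unions of two disjoint members of $\mathcal{MS}_K(\mathcal F_{m-1})$.

(iii) After the last round, the terms in $\mathcal{MS}_K(\mathcal F_m)$ are fitted.

They observe that multicollinearity makes the LASSO unreliable in the role of $\mathcal{MS}_K$, propose other rules, and bound the loss due to pruning an initial estimator. We ask about the search as a whole. How much multicollinearity can it tolerate with the best rule, and could another algorithm tolerate more?

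Some condition on the coefficients is needed, since any model becomes hierarchical when ancestors with negligible coefficients are added. We take the $\beta_A$ to be independent $\mathcal{CN}(0,1)$ variables, drawn after $\mathcal H$ and the law $P$ of $\mathbf X$ are fixed. This is favorable to the search. The covariance $E_P(f\,\overline{\mathbf X^A})$ of a true term is then Gaussian with variance at least one, whatever $P$ is, so no design can cancel an ancestor.

We measure multicollinearity by the coherence of the whole dictionary,
$$\mu(P)=\max_{A\ne A'}\big|E_P\,\mathbf X^A\overline{\mathbf X^{A'}}\big|.$$
Let $\mathcal M(s,d,\mu)$ be the set of pairs $(P,\mathcal H)$ with at most $d$ variables, $\mu(P)\le\mu$, and $\mathcal H$ hierarchical of size at most $s$. A *procedure* is any randomized algorithm that receives $s$, the sample and a new point $\mathbf X^*\sim P$, and returns a number $\hat Y$. It chooses its sample size, at unit cost per observation. Its risk is
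$$\mathcal R=s^{-1}E|\hat Y-f(\mathbf X^*)|^2,$$
where the expectation includes the coefficients. The choice $\hat Y=0$ has risk at most 1.

Guarantees for hierarchical methods are known for low orders under conditions on the design, cf. Hao and Zhang (2014) and Shah (2016). For growing orders they are known when the variables are independent, cf. Kalai et al. (2009) and Abbe et al. (2021). For an arbitrary design, Chandrasekaran et al. (2025) show that sparse linear regression becomes easy when the support is random.

On the negative side, the bounds of Zhang et al. (2014), Foster et al. (2015) and Gupte et al. (2024) concern an explicitly listed dictionary, for which least squares predicts well from a polynomial sample. A single product of high order is hard to learn, cf. Regev (2009) and Song et al. (2021), but this is the situation that hierarchy is meant to exclude. Closest in spirit are the lower bounds for networks with random or perturbed weights of Daniely and Vardi (2020) and Daniely et al. (2023). There the partial sums formed inside a neuron are not seen in the response. In (1), every intermediate product is added to the response with a coefficient of its own. We know of no earlier superpolynomial lower bound for hierarchical models with random coefficients.

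We show that the answer changes at $\mu=s^{-1/2}$. In Section 2 we verify that the search succeeds below this level. Section 3 contains the main result: above it, under a standard cryptographic assumption, every polynomial time procedure fails, although a polynomial sample contains enough information. Section 4 gives two further examples and states the limits of the result.

We write $e(t)=\exp(2\pi\mathrm i t)$ and $\mathbb T=\mathbb R/\mathbb Z$. The letter $c$ denotes absolute constants.

## 2 Selection by correlation

Suppose that the members of $\mathcal H$ have at most $r$ elements, and ignore larger candidates. Put $\hat\rho_A=n^{-1}\sum_iY_i\overline{\mathbf X_i^A}$. Let $\mathcal{MS}_s$ retain the $s$ candidates with the largest $|\hat\rho_A|$, or all of them if there are fewer. Run $r$ rounds, and fit the retained terms by least squares over the $\ell_1$ ball of radius $2s$. At most $d+rs^2$ candidates are examined.

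This rule is the screening of Fan and Lv (2008). Its analysis combines the search with the argument of Schnass and Vandergheynst (2007) for thresholding with random signs.

**Theorem 1.** *Let $s\ge2$ and $\Lambda=r\log(2d)+\log s$. If $\mu(P)\le\mu$, this procedure satisfies*
$$\mathcal R\le c\Big(rs\mu^2\Lambda+\frac{rs^2\Lambda}{n}+s\sqrt{\frac\Lambda n}+\frac1s\Big).$$
*In particular, for $0<\varepsilon<1/2$ and $n=s^4$ its risk is $O(s^{-\varepsilon}\log s)$, uniformly over $\mathcal M(s,s^{\varepsilon/2},s^{-1/2-\varepsilon})$.*

*Proof.* Set $\beta_A=0$ outside $\mathcal H$ and $\rho_A=E_P(f\,\overline{\mathbf X^A})$. Then $\rho_A-\beta_A$ is Gaussian with variance at most $s\mu^2$. There are at most $(2d)^r$ sets of size at most $r$. By Gaussian concentration, Hoeffding's inequality and a union bound, the following hold for all these sets with probability at least $1-cs^{-4}$:

- $\|\beta\|_1\le2s$, and hence $|f|\le 2s$;
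- $|\rho_A-\beta_A|\le c\mu\sqrt{s\Lambda}$ and $|\hat\rho_A-\rho_A|\le cs\sqrt{\Lambda/n}$;
- the entries of the empirical Gram matrix are within $c\sqrt{\Lambda/n}$ of their expectations.

On this event $|\hat\rho_A-\beta_A|\le\tau:=c\mu\sqrt{s\Lambda}+cs\sqrt{\Lambda/n}$.

Fix a decomposition of each non-singleton of $\mathcal H$. Each $A\in\mathcal H$ then has $2|A|-1$ ancestors, counting itself. Call $A$ *visible* if all their coefficients exceed $2\tau$ in modulus. A visible candidate outranks every candidate outside $\mathcal H$, so it is always retained. By induction, every visible $A$ is a candidate from round $|A|-1$ on.

Let $g$ be the part of $f$ made of the terms that are not visible. Visibility depends only on the moduli of the coefficients, and their phases are independent and uniform. Since $\Pr(|\beta_A|\le2\tau)\le4\tau^2$,
$$E\|g\|^2_{L_2(P)}=\sum_{A\in\mathcal H}E\big[|\beta_A|^2\,1(A\text{ is not visible})\big]\le8rs\tau^2 .$$
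On the event above, $f-g$ is feasible in the final fit. Up to an additive constant, the empirical and population criteria differ by at most $cs^2\sqrt{\Lambda/n}$ on the feasible set. Hence the fit $\hat f$ satisfies
$$\|\hat f-f\|^2_{L_2(P)}\le\|g\|^2_{L_2(P)}+cs^2\sqrt{\Lambda/n}.\tag{2}$$
Off the event the loss is at most $(2s+\|\beta\|_1)^2$, which contributes at most $c$ by the Cauchy–Schwarz inequality. Division by $s$ gives the bound. For the last assertion take $r=d$. ∎

If all $2^d$ products are put into the fit, (2) holds with $g=0$ for every design. Thus $s^4$ observations suffice when $d\le s^{\varepsilon/2}$, whatever the coherence, and any obstacle is computational. The next example shows why one may appear at $\mu\approx s^{-1/2}$.

**Example 1.** Let $R$ and $T$ be powers of two, and let $x_0$ be uniform on $\{-1,1\}^{\log_2T}$. Take as variables the coordinates of $x_0$ and some randomly chosen functions of $x_0$ with values $\pm1$. The coherence is typically $O(\sqrt{d/T})$. Let $J$ be a set of $\log_2(RT)$ variables that includes the coordinates. Then
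$$\sum_{A\subseteq J}\mathbf X^A(x_0)\mathbf X^A(x_0')=\prod_{j\in J}\big(1+X_j(x_0)X_j(x_0')\big)=RT\,1(x_0=x_0').\tag{3}$$
So the $T$ values of $\sum_{A\subseteq J}\beta_A\mathbf X^A$ are independent $\mathcal{CN}(0,RT)$ variables. By Pinsker's inequality,
$$d_{TV}\big(\mathcal{CN}(v,\sigma^2I),\,\mathcal{CN}(0,\sigma^2I)\big)\le\|v\|_2/\sigma .\tag{4}$$
One more term therefore changes the law of $f$ by at most $R^{-1/2}$. When $s$ is much larger than $T$, the terms of a model can mask each other.

Prediction is still easy here, because $f$ is a table with $T$ entries. A hard example needs a much larger table, which $s$ Gaussian coefficients cannot fill. Its masks will have to be produced by the hierarchy itself.

## 3 Randomized hierarchies

We recall the learning with errors (LWE) problem of Regev (2009). Its parameters are a dimension $\nu$, a modulus $q=2^\ell$ with $1\le\ell\le\nu$, and a symmetric error law on $[-\alpha,\alpha]$ that can be sampled in polynomial time. Let $t,z_1,z_2,\dots$ be independent and uniform on $\mathbb Z_q^\nu$, and let $\eta_i$ be independent errors. The problem is to distinguish the pairs
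$$\big(z_i,\ \langle z_i,t\rangle/q+\eta_i\big)\in\mathbb Z_q^\nu\times\mathbb T$$
from independent uniform pairs. The *advantage* of a test is the absolute difference between its two acceptance probabilities. We use one of two assumptions.

**(L1)** For some choice of parameters with $\alpha=\nu^{-\omega(1)}$, circuits of polynomial size have advantage $\nu^{-\omega(1)}$.

**(L2)** For some $\delta>0$ and some choice of parameters with $\alpha\le2^{-\nu^\delta}$, circuits of size $2^{\nu^\delta}$ have advantage at most $2^{-\nu^\delta}$ for all large $\nu$.

With truncated Gaussian errors these are standard assumptions, cf. Banerjee et al. (2012). They are supported by reductions from worst-case lattice problems, cf. Regev (2009) and Peikert et al. (2017). In our reductions, real numbers are computed to polynomially many digits. The responses carry Gaussian noise, so the effect of rounding is exponentially small, and we suppress it.

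We construct a random pair $(P,\mathcal H)$ such that:

(A) almost all terms contain one product, assembled along a tree of height $D$;

(B) the intermediate products at level $m\ge1$ of all trees are masked by trees of height $m-1$;

(C) the products at level 0 are masked as in Example 1.

The recursion along one tree is that of Goldreich et al. (1986), with a lattice generator as in Banerjee et al. (2012) and Boneh et al. (2013). The new ingredient is (B). A single family of masks serves all the taller trees at once, including those that are masks themselves. This keeps the model of polynomial size.

*Definition of the parameters.* Fix $0<\varepsilon<1/2$ and let $s$ be large. Put $\Delta=\lfloor s^{\varepsilon/25}\rfloor$ and $s_1=s-\lceil5s/\Delta\rceil$. Choose powers of two $R$ and $T$ with
$$\Delta^{20}\le R<2\Delta^{20},\qquad s/(2\Delta^{22})<T\le s/\Delta^{22}.$$
Put $k=\nu\ell+1$. The integers $\nu$ and $D\ge1$ will be chosen later, subject to
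$$k^D\le\Delta,\qquad\Delta^52^{-\nu}\to0.\tag{5}$$

The design is driven by a latent point $x=(x_0,x_1,\dots,x_D)$, uniform on $\Omega\times\mathbb Z_\Delta^D$, where $\Omega=\{-1,1\}^{\log_2T}$. All the tables that define the design are drawn once, with independent uniform entries.

For $1\le m\le D$ draw a table $a_m=(a_{m,1},\dots,a_{m,k}):\mathbb Z_\Delta\to\{-1,1\}^k$. A *sign of level* $m$, $0\le m\le D$, is a product
$$B(x)=a_{m+1,l_{m+1}}(x_{m+1})\cdots a_{h,l_h}(x_h),\qquad m\le h\le D,$$
the empty product being 1. There are at most $2\Delta$ of them. Let $\Phi_0$ be the list of signs of level 0. For $m\ge1$ let $\Phi_m$ be the list of functions $B(x)e(jx_m/\Delta)$, with $B$ of level $m$ and $j\in\mathbb Z_\Delta$. Thus $|\Phi_m|\le2\Delta^2$. Entries of these lists are treated as distinct even if they coincide as functions.

*Definition of the trees.* We use complete $k$-ary trees whose leaves have level 0. There is one tree of height $D$, with root $\star$. For each $m\ge1$ and $\varphi\in\Phi_m$ there are six trees of height $m-1$, and $I(\varphi)$ denotes the set of their roots.

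A node $u$ of level $m\ge1$ has children $u1,\dots,uk$. Put $B_u=1$ at every root and $B_{ul}=a_{m,l}(x_m)B_u$. Then $B_u$ is always a sign of the level of $u$.

For each leaf $u$ draw a table $z_u:\Omega\to\mathbb Z_q^\nu$ and an independent uniform *secret* $t_u\in\mathbb Z_q^\nu$. Define phases in $\mathbb T$ by
$$\theta_u=\langle z_u(x_0),t_u\rangle/q\quad\text{at a leaf},\qquad\theta_u=\sum_{l=1}^ka_{m,l}(x_m)\,\theta_{ul}\quad\text{at level }m\ge1.\tag{6}$$
At level $m$ the phase is a function of $x_0,\dots,x_m$ only.

*Definition of the design.* The variables are:

- for each leaf $u$, the numbers $e\big(B_u(x)2^bz_{u,j}(x_0)/q\big)$ with $1\le j\le\nu$ and $0\le b<\ell$;
- the set $V_0$ of coordinates of $x_0$;
- a set $V$ of $\log_2R$ functions of $x_0$, each given by a table of signs;
- for each entry $\varphi$ of each $\Phi_m$, the variable $W_\varphi=\zeta_\varphi(x_0)\varphi(x)$, where $\zeta_\varphi$ is a table of signs;
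- a set $U$ of $\lceil\log_2s\rceil$ independent uniform signs, independent of $x$.

Their joint law $P$ does not involve the secrets.

*Definition of the model.* For a leaf $u$, let $S_u$ be the set of its variables $(j,b)$ for which the $b$th binary digit of $t_{u,j}$ is one. For other nodes put $S_u=S_{u1}\cup\dots\cup S_{uk}$. By induction,
$$\mathbf X^{S_u}=e(B_u\theta_u).$$
The family $\mathcal H$ has four parts.

1. *Tree terms.* Those of level 0 are the singletons and the nonempty initial segments of $S_u$, in a fixed order, for each leaf $u$. Those of level $m\ge1$ are $S_{u1}\cup\dots\cup S_{ul}$, $2\le l\le k$, for each $u$ of level $m$.
2. *Mask terms.* Those of level 0 are $\{W_\varphi\}\cup A$ with $\varphi\in\Phi_0$ and $A\subseteq V_0\cup V$. Those of level $m\ge1$ are $S_u\cup\{W_\varphi\}\cup A$ with $\varphi\in\Phi_m$, $u\in I(\varphi)$ and $A\subseteq V$.
3. *Target terms.* These are $S_\star\cup A$, where $A\subseteq U$ has one of the binary codes $1,\dots,s_1$.
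4. *Auxiliary terms.* These are the singletons from $V_0\cup V\cup U$, and the $\{W_\varphi\}$ with $\varphi\in\Phi_m$, $m\ge1$.

**Lemma 1.** *For large $s$, the numbers of nodes, variables and tree terms are each at most $\Delta^5$, and at most $5s/\Delta$ terms are not target terms. With probability tending to one, $(P,\mathcal H)\in\mathcal M(s,s^{\varepsilon/2},s^{-1/2+\varepsilon})$.*

*Proof.* There are at most $1+12D\Delta^2$ trees, each with at most $2\Delta$ nodes. A node accounts for at most $2k\le2\Delta$ tree terms and at most $k$ variables. The other variables number $O(D\Delta^2+\log s)$. Since $D\le\log_2\Delta$, the first three bounds follow. The number of mask terms is at most
$$2\Delta RT+12D\Delta^2R\le4s/\Delta+24D\Delta^{22}.$$
As $s\ge\Delta^{50}$, this gives the fourth bound, and $|\mathcal H|\le s$.

By (5), with probability tending to one no secret is zero. The listed sets are then nonempty, and none occurs in two parts or at two levels. Each non-singleton splits into two members of $\mathcal H$ when we remove its last variable, its last block $S_{ul}$, an element of $A$, or $W_\varphi$, as appropriate. Hence $\mathcal H$ is hierarchical.

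It remains to bound the coherence. There are fewer than $3^d$ expressions $\mathbf X^A\overline{\mathbf X^{A'}}=\prod_jX_j^{\kappa_j}$ with $0\ne\kappa\in\{-1,0,1\}^d$. If $\kappa$ is supported on $V_0\cup U$, the mean is zero.

Otherwise, condition on the tables $a_m$, and let $Z(x_0)$ be the mean of the expression over $x_1,\dots,x_D$ and $U$. The $T$ variables $Z(x_0)$ are independent and bounded by one. They are also centered. Indeed, for fixed $x$ and $U$ the expression factorizes over independent table entries, and at least one factor has mean zero. This factor is either a uniform sign, or has the form $e(\pm z\sum_b\kappa_b2^b/q)$ with $z$ uniform on $\mathbb Z_q$ and $0<|\sum_b\kappa_b2^b|<q$. Hoeffding's inequality gives
$$\Pr\big(\mu(P)>s^{-1/2+\varepsilon}\big)\le4\cdot3^d\exp(-Ts^{2\varepsilon-1}/4)\le4\cdot3^{\Delta^5}\exp(-\Delta^{28}/8)\to0.\qquad∎$$

The next lemma is a variant of the binary expansion argument of Boneh et al. (2013).

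**Lemma 2.** *Let $p$ be uniform on $\mathbb T^k$ and let the $a_i$ be independent and uniform on $\{-1,1\}^k$. A test that distinguishes the pairs $(a_i,\langle a_i,p\rangle+\eta_i)$ from uniform pairs gives, with polynomial overhead, a test for LWE with the same advantage.*

*Proof.* Write the vector of binary digits of $z$ as $(1+a')/2$ with $a'\in\{-1,1\}^{k-1}$. Then $\langle z,t\rangle/q=\langle(1,a'),p_0\rangle$ for a vector $p_0$ that depends only on $t$. Draw one uniform $p_1\in\mathbb T^k$. For each pair $(z,y)$ draw a fresh sign $\sigma$, put $a=\sigma(1,a')$, and output $(a,\sigma y+\langle a,p_1\rangle)$. Uniform pairs remain uniform. LWE pairs acquire the stated law, with $p=p_0+p_1$. ∎

**Lemma 3.** *Let $Z=\sum_{j=1}^6\gamma_je(p_j)$, where the $p_j$ are independent and uniform on $\mathbb T$ and $0<g_-\le|\gamma_j|\le g_+$. Then $d_{TV}(Z+v,Z)\le c|v|g_+/g_-^2$ for all $v\in\mathbb C$.*

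*Proof.* The characteristic function of $Z$ at $w\in\mathbb R^2$ is $\prod_jJ_0(|\gamma_j||w|)$. The Bessel function satisfies $|J_0(y)|\le\min(1,y^{-1/2})$. Hence $Z$ has a square integrable density $h$, and by Plancherel's identity
$$\|h(\cdot-v)-h\|_2^2\le c|v|^2\int_{\mathbb R^2}|w|^2\min\{1,(g_-|w|)^{-6}\}\,dw\le c|v|^2g_-^{-4}.$$
The difference is supported on two discs of radius $6g_+$. Apply the Cauchy–Schwarz inequality. ∎

**Theorem 2.** *Fix $0<\varepsilon<1/2$ and let $\mathcal M_s=\mathcal M(s,s^{\varepsilon/2},s^{-1/2+\varepsilon})$.*

*(i) Under (L1), every procedure that runs in time polynomial in $s$ satisfies*
$$\liminf_{s\to\infty}\ \sup_{\mathcal M_s}\mathcal R\ \ge1.$$

*(ii) Under (L2), the same holds for running time $s^{c_0\log s/\log\log s}$, where $c_0>0$ depends only on $\varepsilon$ and $\delta$.*

*Both statements remain true if the procedure is given a description of the design.*

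*Proof.* Let $N$ bound the running time, so that $n\le N$. In case (i), with $N=s^a$, take $D=1+\lceil26a/\varepsilon\rceil$ and the largest $\nu$ with $(\nu^2+1)^D\le\Delta$. Then $s$ is bounded by a polynomial in $\nu$. In case (ii), take $\nu=\lceil(\log s)^{3/\delta}\rceil$, $D=\lfloor\log\Delta/\log k\rfloor$ and $c_0$ small. In both cases (5) holds, and for large $s$
$$N\le\Delta^{D-1},\qquad\sqrt N\,s\Delta^2\alpha\to0.\tag{7}$$
Moreover, tests of size polynomial in $sN$ have advantage $o(\Delta^{-5})$ for LWE.

Suppose that $\sup_{\mathcal M_s}\mathcal R\le1-\lambda$ along a sequence of values of $s$, where $0<\lambda<1$. Run the procedure on the random pair $(P,\mathcal H)$, and give it the tables that define $P$.

*Step 1. Another way to generate the sample.* We separate the phases along the test point from the others, as in the puncturing of pseudorandom functions, cf. Boneh and Waters (2013). Let $x^*$ be the latent point of $\mathbf X^*$. For a node $u$ of level $m$ put
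$$y_u(i)=\theta_u(x_0^*,\dots,x_{m-1}^*,i),\qquad p_u=y_u(x_m^*),$$
where $i$ runs over the values of $x_m$. We call $p_u$ the *central* entry of the array $y_u$, and the other entries *lateral*. By (6),
$$y_u(i)=\langle z_u(i),t_u\rangle/q\quad(m=0),\qquad y_u(i)=\sum_{l=1}^ka_{m,l}(i)\,p_{ul}\quad(m\ge1).\tag{8}$$

Let $f_m$ be the part of $f$ made of the tree terms and mask terms of level $m$. Let $b$ be the sum of $|\beta_A|$ over all tree terms, so that $Eb\le\Delta^5$.

A tree term of level 0 has the form $e(B_u\psi)=\cos2\pi\psi+\mathrm iB_u\sin2\pi\psi$, where $\psi$ is a function of $x_0$. Therefore
$$f_0(x)=\sum_{\varphi\in\Phi_0}\big(v_\varphi(x_0)+\gamma_\varphi(x_0)\big)\varphi(x).\tag{9}$$
Here $v_\varphi$ comes from the tree terms and $|v_\varphi|\le b$. The $\gamma_\varphi(x_0)$ come from the mask terms. By (3), they are independent $\mathcal{CN}(0,RT)$ variables.

Now let $m\ge1$, and suppose that $x$ agrees with $x^*$ in coordinates $0,\dots,m-1$. A tree term of level $m$ is again $e(B_u\psi)$, with $\psi=\sum_{l'\le l}a_{m,l'}(x_m)p_{ul'}$. Expand the cosine and sine in the characters of $\mathbb Z_\Delta$. For such $x$ this gives
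$$f_m(x)=\sum_{\varphi\in\Phi_m}\Big(v_\varphi+\sum_{u\in I(\varphi)}\gamma_u\,e(p_u)\Big)\varphi(x).\tag{10}$$
The numbers $v_\varphi$ satisfy $|v_\varphi|\le b$. The only array entries on which they depend are the central entries of nodes of level $m-1$ *that are not roots*. The number $\gamma_u$ is a signed sum of the $R$ coefficients of the mask terms built on $S_u$. So the $\gamma_u$ are independent $\mathcal{CN}(0,R)$ variables, independent of $b$.

If a latent sample point equals $x^*$, we abort. By (7) this has probability at most $1/\Delta$. Otherwise, let $j$ be the first coordinate in which a sample point $x$ differs from $x^*$. We evaluate $f$ at that point by the following rules.

- For $m\le j$, compute $f_m$ from (9) or (10).
- Read the phases of level $j$ from the lateral entries $y_u(x_j)$, and compute the higher phases by (6). These determine the target terms and every $f_m$ with $m>j$.
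- Evaluate the auxiliary terms directly.

Adding the noise $\xi$ gives the responses. This is our initial experiment. It takes time polynomial in $sN$, and the rules make sense for arbitrary arrays $y_u$.

*Step 2. A bounded statistic.* At the test point the target terms add up to $Ge(p_\star)$, where $G\sim\mathcal{CN}(0,s_1)$ is a signed sum of their coefficients. Let $w$ be the point of the closed unit disc nearest to $\hat Y/G$. With $M=\log(2/\lambda)$, define
$$Q=\min(|G|^2/s_1,M)\,|w-e(p_\star)|^2,$$
and put $Q=0$ if we abort. Then $0\le Q\le4M$ and $Q\le|\hat Y-Ge(p_\star)|^2/s_1$.

By Lemma 1, the other terms of $f(\mathbf X^*)$ have total second moment $o(s)$, and the pair belongs to $\mathcal M_s$ with probability tending to one. The triangle inequality in $L_2$ gives
$$EQ\le1-\lambda+o(1).\tag{11}$$
We now modify the experiment, changing $EQ$ by $o(1)$ in total.

*Step 3. Inserting errors.* Generate the arrays by (8), level after level, but add an independent LWE error to every entry. Each entry moves by at most $(1+k+\dots+k^D)\alpha\le2\Delta\alpha$. Each phase obtained from the arrays is a signed sum of at most $\Delta$ entries. So every computed value of $f$ moves by at most $4\pi\Delta^2\alpha\|\beta\|_1$.

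Apply (4) to the $n$ noisy responses, and note that $Q$ is Lipschitz in $p_\star$. The change in $EQ$ is $O(\sqrt n\,s\Delta^2\alpha)$, which tends to zero by (7).

*Step 4. Removing the levels.* For $m=0,1,\dots,D$ in turn, we make two changes:

(a) set $v_\varphi=0$ for all $\varphi\in\Phi_m$;

(b) replace the arrays $y_u$ of level $m$, one at a time, by arrays with independent uniform entries.

Everything at higher levels continues to be computed from the current arrays.

First let $m=0$. The coefficients of the mask terms of level 0 enter the experiment only through (9). Condition on everything else. By (4), change (a) costs at most
$$E\big(|\Phi_0|\,Tb^2/(RT)\big)^{1/2}\le\sqrt{2\Delta}\,\Delta^5R^{-1/2}=o(1)$$
in total variation. After this change, the secret $t_u$ is used only to produce $y_u$. Given the $T$ pairs $(z_u(i),y_u(i))$, we can simulate the rest of the experiment and accept with probability $Q/(4M)$. This is a test for LWE. Hence each replacement in (b) changes $EQ$ by $o(\Delta^{-5})$.

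Next let $m\ge1$. The arrays of level $m-1$ are already independent and uniform. Let $u\in I(\varphi)$ with $\varphi\in\Phi_m$. Since $u$ has no parent, $p_u$ enters the experiment only through the coefficient of $\varphi$ in (10). Condition on everything except these central entries, and apply Lemma 3 to each $\varphi$. Using $\min(1,y)\le\sqrt y$, we find that (a) costs at most
$$\sum_{\varphi\in\Phi_m}E\Big(\frac{c\,b\,\max_{u\in I(\varphi)}|\gamma_u|}{\min_{u\in I(\varphi)}|\gamma_u|^2}\Big)^{1/2}\le c\,\Delta^2\Delta^{5/2}R^{-1/4}\le c\Delta^{-1/2}.$$
Here we used Hölder's inequality and the finiteness of $E|\gamma|^{-3/2}$ for a complex normal $\gamma$. The sum of these costs over $m$ is $O(D\Delta^{-1/2})=o(1)$.

After (a), consider a node $u$ of level $m$. The vector $(p_{u1},\dots,p_{uk})$ is uniform on $\mathbb T^k$, and it is now used only to produce $y_u$. Given the $\Delta$ pairs $(a_m(i),y_u(i))$, we can again simulate all the rest. In particular, the other arrays of level $m$ use the same table $a_m$, but with central entries that we draw ourselves. By Lemma 2, each replacement in (b) changes $EQ$ by $o(\Delta^{-5})$.

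This bound is uniform over the replacements, and there are at most $\Delta^5$ of them. So (11) still holds in the final experiment.

*Step 5. Conclusion.* In the final experiment $p_\star$ is uniform and is not used in generating the sample. It is therefore independent of $G$, $w$ and the event of aborting. Averaging over $p_\star$ turns $|w-e(p_\star)|^2$ into $1+|w|^2\ge1$. Given the latent points, $|G|^2/s_1$ is standard exponential. Hence
$$EQ\ge(1-e^{-M})(1-1/\Delta)=1-\lambda/2-o(1),$$
which contradicts (11). ∎

Theorems 1 and 2 determine the critical exponent of the coherence. In particular, no polynomial time choice of $\mathcal{MS}_K$ tolerates a better exponent than ranking by correlation. This includes the LASSO followed by backward or randomized pruning, with any polynomial $K$ and polynomially many rounds.

The small number of variables is not essential. The same threshold holds for any polynomial $d$ if the order of the interactions is at most $s^{\varepsilon/2}$. Indeed, the bound of Theorem 1 depends on $d$ only logarithmically, and adding independent uniform variables to our design does not change its coherence.

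## 4 Examples

We record two consequences of the construction.

**Example 2 (a real response).** Write $X_j=e(\vartheta_j)$ and observe only $\operatorname{Re}Y$. The regression function is the real trigonometric polynomial
$$\sum_{A\in\mathcal H}\Big(\beta_A'\cos2\pi\sum_{j\in A}\vartheta_j+\beta_A''\sin2\pi\sum_{j\in A}\vartheta_j\Big)$$
with independent $N(0,1/2)$ coefficients. The imaginary part of $Y$ follows the same model. A procedure with mean squared error at most $(1-\lambda)s/2$, applied to both parts, would have $\mathcal R\le1-\lambda$. Hence Theorem 2 holds for real responses.

**Example 3 (interactions of moderate order).** Assume (L2) and consider running time $s^a$. Take $\nu$ as in case (ii) of the proof and the constant $D$ of case (i). Conditions (5) and (7) and the bound on the advantage still hold. Every term now involves at most $k^{D+1}+O(\log s)$ variables. So for every $a$ there is an $a'$ such that time $s^a$ is insufficient already for interactions of order $(\log s)^{a'}$.

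The construction has two limits. It uses the Fourier dictionary, because Step 3 needs phases that can be perturbed slightly. We do not prove the lower bound for products of signs or of step functions. It also uses the freedom, particular to the rule of Bickel, Ritov and Tsybakov, to multiply two terms of high order. We do not know whether the threshold persists when each interaction must extend an included term by a single variable, as in Abbe et al. (2021).
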